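# Transversality with Polynomial Constants and Uniformly Trackable Homotopies for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probability-one homotopy methods rest on Sard's theorem, which makes the zero curve regular but gives no useful bound on its condition number. This paper proves a transversality theorem whose constants are polynomial in the dimension. Let a map from $\mathbb R^n$ or $\mathbb R^{n+1}$ to $\mathbb R^n$ have a 1-Lipschitz Jacobian. Then it can be changed by $\epsilon$ in the $C^1$ norm, at most doubling that Lipschitz constant, so that the smallest singular value of the Jacobian is at least $\epsilon/\mathrm{poly}(n)$ at *every* zero in a given compact set. Gradient maps remain gradient maps. The perturbation depends on the map, and must: small perturbations chosen independently of the map can leave exponentially ill-conditioned zeros. As an application, every smooth mixed complementarity problem on a bounded box has a homotopy, close to the usual smoothed one, whose zero curve can be tracked with one fixed step of inverse polynomial size. These are existence results. We bound neither the cost of constructing the perturbation nor the length of the curve.

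**Keywords:** Complementarity problems, homotopy methods, quantitative transversality, condition numbers.

## 1 Introduction

This paper studies whether homotopy zero curves can always be made safe to track. The question comes from the algorithm of Billups [5], which applies the probability-one homotopy method of [10, 14] to a smooth approximation of a mixed complementarity problem. On a bounded box, almost every zero curve leads to a solution of the approximation. Billups points out that this does not prove that the algorithm succeeds, since nothing guarantees that the curve can be tracked. A safe step is proportional to the smallest singular value of the Jacobian divided by the Lipschitz constant of the Jacobian. Sard's theorem says only that this ratio is positive.

Quantitative forms of Sard's theorem go back to Yomdin [15]. Donaldson [11], and Auroux [4] for families, obtained uniform transversality by combining many local perturbations. These results concern fixed dimension, and the constants in their proofs deteriorate at least exponentially as the dimension grows. The closest result for real homotopy methods is due to Attias, Dagan, Daskalakis, Yao and Zampetakis [3]. After a Gaussian perturbation of the problem, they bound the smallest singular value on the whole zero set below by $pC^{-n}$, with probability $1-p$. Polynomial bounds are known for complex polynomial systems [8], but they are averages along a path, and use the algebraic structure.

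The difficulty is one of counting. A smooth map can have exponentially many zeros in a small ball, and a random perturbation leaves an inverse polynomial fraction of them nearly singular. Repairing these one at a time disturbs exponentially many others.

We show that a polynomial bound can nevertheless be achieved at all zeros at once. The method is to lower the number of small singular values in stages. If there are at most $k$ of them, then the set of approximate zeros is locally of dimension at most $k+1$. We build a random perturbation on this set, with constants depending on $k$ but not on $n$. The Lovász local lemma then lowers $k$ to less than $\sqrt k$, at the price of a factor polynomial in $k$. The total price is polynomial because $n\cdot n^{1/2}\cdot n^{1/4}\cdots\le n^2$.

Section 2 collects background on smoothing, curve tracking and the local lemma. Section 3 proves the transversality theorem and shows that the perturbation must depend on the map. Section 4 applies the theorem to complementarity problems, and Section 5 gives conclusions.

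## 2 Background

Norms are Euclidean norms and the associated operator norms. The singular values of an $n\times m$ matrix with $m\ge n$ are $\sigma_1\ge\dots\ge\sigma_n$. We write $B(x,r)$ for a closed ball and $X_r$ for the closed $r$-neighborhood of a set $X$. The symbols $C,C_1,C_2,c_0$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

### 2.1 MCP Reformulation and Smoothing

Let $\mathbb B=\prod_{i=1}^n[l_i,u_i]$ be a bounded box and let $F:\mathbb R^n\to\mathbb R^n$. The problem MCP$(F,\mathbb B)$ asks for $x$ with $\operatorname{mid}(x-l,x-u,F(x))=0$. Following [5], for $\mu\ge0$ define

$$\phi_\mu(a,b):=a+b-\sqrt{a^2+b^2+2\mu},\qquad (H_\mu)_i(x):=\phi_\mu\bigl(x_i-l_i,\,-\phi_\mu(u_i-x_i,-F_i(x))\bigr).$$

The zeros of $H:=H_0$ are the solutions of the problem, and [5, Proposition 2.14] gives

$$\|H_\mu(x)-H(x)\|\le3\sqrt{2\mu n}.\tag{1}$$

The function $\phi_\mu$ is nondecreasing in each argument and is at most $\min(a,b)$. Also $\phi_\mu(1,1)\ge1/2$ for $\mu\le1/8$. For such $\mu$, it follows that

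$$(H_\mu)_i(x)\ge\tfrac12\ \text{ if }x_i\ge u_i+1,\qquad (H_\mu)_i(x)\le-1\ \text{ if }x_i\le l_i-1.\tag{2}$$

The homotopy of [5] is

$$\rho_a(\lambda,x):=\lambda H_\mu(x)+(1-\lambda)(x-a).\tag{3}$$

A variant in which $\mu$ depends on $\lambda$ appears in [6].

### 2.2 Curve Tracking

Let $G:\mathbb R^{1+n}\to\mathbb R^n$ be $C^1$, and write $z=(\lambda,x)$. Where $\nabla G(z)$ has full rank, let $\nabla G(z)^\dagger$ be its pseudoinverse and $\tau(z)$ its unit null vector. We orient $\tau$ so that appending the row $\tau(z)^\top$ to $\nabla G(z)$ gives a determinant of fixed sign. Figure 1 shows a standard tracking scheme (see [1]).

**Figure 1: Fixed-Step Curve Tracking**

> **Step 1** [Initialization] Given a step $h>0$, set $z^0=(0,a)$ and $k=0$. Choose the orientation for which $\tau(z^0)$ points along the curve.
>
> **Step 2** [Termination check] If $\lambda_k\ge1-2h$, stop and return $x^k$.
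>
> **Step 3** [Predictor and corrector] Set $z^{k+1}=z^k+h\tau(z^k)-\nabla G(z^k)^\dagger G(z^k)$. Increase $k$ by one and go to Step 2.

**Lemma 2.1** *Let $\gamma:[0,T]\to G^{-1}(0)$ be a unit speed $C^1$ arc from $(0,a)$ to a point with $\lambda=1$. Suppose that $\sigma_n(\nabla G)\ge L\eta$ on $\gamma$, and that $\nabla G$ is $L$-Lipschitz on the $\eta$-neighborhood of $\gamma$. There is $c_0\in(0,1/4]$ such that, if $h\le c_0\eta$, the algorithm stops within $2T/h$ iterations, and every iterate is within $h/10$ of $\gamma$.*

**Proof** Suppose that $\|z-\gamma(s)\|\le h/10$ and that the test in Step 2 fails at $z$. Then $T-s>1.9h$. Put $p=\gamma(s)$. On $B(p,2h)$ we have $\sigma_n(\nabla G)\ge L\eta/2$ and $\tau=\tau(p)+O(h/\eta)$. Since $G(z)=\nabla G(z)(z-p)+O(Lh^2)$, the next iterate is

$$p+(h+\beta)\tau(p)+O(h^2/\eta),\qquad \beta:=\tau(z)^\top(z-p)\in[-h/10,h/10].$$

The point $\gamma(s+h+\beta)$ has the same expansion. For small $c_0$ the two points are within $h/10$ of each other, and $s$ has advanced by at least $0.9h$. □

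### 2.3 The Local Lemma and Sparse Covers

We use the following form of the Erdős–Lovász local lemma [2, Chapter 5].

**Proposition 2.2** *Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD\le1$, then with positive probability none of the events occurs.*

The next lemma uses the random partitions of Călinescu, Karloff and Rabani [9]. Combining such partitions with the local lemma is an idea of Gupta, Krauthgamer and Lee [12].

**Lemma 2.3** *Let $N\subset\mathbb R^m$ be finite, $r>0$, and $\Lambda\ge2$ an integer. Suppose that $|N\cap B(q,10\Lambda r)|\le2^{\Lambda-2}$ for all $q\in N$. Then $N$ is covered by subsets, called clusters, such that*

1. *each cluster lies in $B(p,5\Lambda r)$ for some $p\in N$, called its center;*
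2. *the clusters fall into $\Lambda^2$ layers, and distinct clusters in one layer are more than $5r$ apart.*

**Proof** Let $N_i(q)=N\cap B(q,5ir)$. Since $|N_\Lambda(q)|\le2^\Lambda$, there is $i(q)\in\{0,\dots,\Lambda-1\}$ with $|N_{i(q)+1}(q)|\le2|N_{i(q)}(q)|$.

In each of $\Lambda$ rounds, give the points of $N$ independent uniform priorities. For each round and each $i\in\{0,\dots,\Lambda-1\}$, form a layer. Its cluster with center $p$ consists of those $q$ for which $p\in N_i(q)$ and $p$ has the highest priority in $N_{i+1}(q)$. Discard empty clusters.

Suppose $q,q'$ belong to clusters of one layer, with centers $p,p'$, and $\|q-q'\|\le5r$. Then $p'\in N_{i+1}(q)$ and $p\in N_{i+1}(q')$, so $p=p'$. This proves the separation.

Each round covers $q$ with probability at least $1/2$, so $q$ remains uncovered with probability at most $2^{-\Lambda}$. This event depends only on priorities in $N_\Lambda(q)$. Proposition 2.2 applies with $D=2^{\Lambda-2}$. □

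## 3 Transversality with Polynomial Constants

Throughout this section, $m=n+d$ with $d\in\{0,1\}$. By the *gradient case* we mean that $d=0$ and $G$ is the gradient of a real function.

**Theorem 3.1** *Let $X\subset\mathbb R^m$ be compact, $\epsilon>0$, $L>0$ and $\kappa\in(0,1]$. Let $G:\mathbb R^m\to\mathbb R^n$ be $C^1$, with $\nabla G$ $L$-Lipschitz on $X_\epsilon$. Put*

$$\eta:=\epsilon\,n^{-500}(\kappa/C)^{10\ell},\qquad \ell:=2+\log_2\log_2(2n),$$

*where $C\ge1$ is a suitable absolute constant. Then there is a $C^\infty$ map $g$ such that*

1. *$\|g\|\le\kappa L\epsilon^2$ and $\|\nabla g\|\le\kappa L\epsilon$ everywhere, and $\nabla g$ is $\kappa L$-Lipschitz;*
2. *$g$ vanishes near every point at which $\sigma_n(\nabla G)\ge L\epsilon$;*
3. *the map $\tilde G:=G+g$ satisfies*

$$x\in X,\quad\|\tilde G(x)\|<L\eta^2\quad\Longrightarrow\quad\sigma_n(\nabla\tilde G(x))\ge L\eta.\tag{4}$$

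*In the gradient case, $g$ can be chosen to be a gradient.*

For fixed $\kappa$, the factor $(\kappa/C)^{10\ell}$ is inverse polylogarithmic in $n$. Hence $\eta\ge\epsilon/\mathrm{poly}(n)$, independently of the size of $X$. We have not tried to optimize the exponent.

When $d=0$, (4) and Kantorovich's theorem [13] give the following. From any $x\in X$ with $\|\tilde G(x)\|\le L\eta^2/8$, Newton's method converges quadratically to a zero of $\tilde G$ within distance $\eta/4$. In the gradient case, (4) says that the Hessian has no eigenvalue in $(-L\eta,L\eta)$ at any nearly stationary point in $X$. This is a polynomial form of the density of Morse functions.

### 3.1 Random Matrices of Large Corank

Matrices of corank $j$ form a set of codimension about $j^2$. We need a quantitative form of this fact.

**Lemma 3.2** *Let $A=A_0+M$ be a $k\times(k+d)$ matrix, where $A_0$ is fixed and the entries of $M$ are independent and uniform on $[-\alpha,\alpha]$. For $1\le j\le k$,*

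$$\Pr\{A\text{ has at least }j\text{ singular values}\le\zeta\}\le8^k\bigl((k+1)\zeta/\alpha\bigr)^\nu,\qquad\nu=j(j+d).$$

*If instead $d=0$, $A_0$ and $M$ are symmetric, and the entries of $M$ on and above the diagonal are independent and uniform, the bound holds with $\nu=j(j+1)/2$.*

**Proof** Every subspace has a basis, with entries in $[-1,1]$, that restricts to the standard basis on some set of coordinates. To see this, choose a minor of largest modulus in any basis matrix and apply Cramer's rule.

Suppose the event occurs. Then $\|w^\top A\|\le\zeta\|w\|$ on a subspace of dimension $j$, and $\|Av\|\le\zeta\|v\|$ on a subspace of dimension $j+d$. Choose bases $(w^i)_{i\in I}$ and $(v^l)_{l\in J}$ as above, with coordinate sets $I$ and $J$. In the symmetric case use one basis for both, so that $I=J$. There are at most $8^k$ pairs $(I,J)$.

Fix $(I,J)$ and all entries outside the block $I\times J$. Suppose two matrices $A,\bar A$ with these entries both satisfy the event with this pair, and let $\bar v^l$ denote the right basis for $\bar A$. For $i\in I$ and $l\in J$,

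$$|(A-\bar A)_{il}|=|(w^i)^\top(A-\bar A)\bar v^l|\le\|(w^i)^\top A\|\,\|\bar v^l\|+\|w^i\|\,\|\bar A\bar v^l\|\le2(k+1)\zeta.$$

Thus each of the $\nu$ independent entries in the block is confined to an interval of length $2(k+1)\zeta$. □

### 3.2 Reducing the Corank

**Definition 3.3** *The map $G$ is $(k,s)$-regular if, at every $x\in X$ with $\|G(x)\|<s^2$, at most $k$ singular values of $\nabla G(x)$ are less than $s$.*

Every map is $(n,s)$-regular, and regularity persists when $s$ is decreased. For $L=1$, condition (4) is $(0,\eta)$-regularity. The essential feature of the next proposition is that its constants do not involve $n$. (The local lemma has also been used to remove near degeneracies from triangulations [7].)

**Proposition 3.4** *Let $G$ be $(k,s)$-regular, where $1\le k\le n$, and let $\nabla G$ be 2-Lipschitz on $X_s$. Given $\kappa\in(0,1]$, put*

$$j:=\lceil\sqrt k\,\rceil,\qquad P:=C_2k^{23}/\kappa,\qquad t:=sP^{-10}.$$

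*Then there is a compactly supported $C^\infty$ map $g$ such that*

1. *$\|g\|\le\kappa s^2/20$, $\|\nabla g\|\le\kappa s/20$, and $\nabla g$ is $\kappa$-Lipschitz;*
2. *$\sigma_n(\nabla G)<s/10$ on the support of $g$;*
3. *$G+g$ is $(j-1,t)$-regular.*

*In the gradient case, $g$ is a gradient.*

**Proof** Put $R=10^6k^2$, $\Lambda=50k^2$ and $r=s/R$. Let

$$Z:=\{x\in X:\ \|G(x)\|<r^2,\ \sigma_n(\nabla G(x))<r\}.$$

If $Z$ is empty, take $g=0$. Otherwise let $N$ be a maximal subset of $Z$ whose points are at least $r$ apart. It is finite, and the balls $B(q,r)$, $q\in N$, cover $Z$.

**Part 1: The local dimension of $N$.** For $p\in N$, let $k_p$ be the number of singular values of $\nabla G(p)$ that are less than $s$. Then $1\le k_p\le k$. Let $U_p\subset\mathbb R^n$ and $V_p\subset\mathbb R^m$ be the orthogonal complements of the first $n-k_p$ left and right singular vectors. Their dimensions are $k_p$ and $k_p+d$. In the gradient case $U_p=V_p$.

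Write $\Pi_p$ for the orthogonal projection onto $V_p$, and $\Pi'_p$ for that onto $U_p^\perp$. Suppose a map $\hat G$ satisfies

$$\|\nabla\hat G-\nabla G(p)\|\le s/10\quad\text{on }B(p,s/25).\tag{5}$$

For $x,x'$ in this ball,

$$s\|(I-\Pi_p)(x-x')\|\le\|\Pi'_p\nabla G(p)(x-x')\|\le\|\Pi'_p(\hat G(x)-\hat G(x'))\|+\tfrac{s}{10}\|x-x'\|.$$

Therefore

$$\|x-x'\|\le2\|\Pi_p(x-x')\|+\tfrac2s\|\Pi'_p(\hat G(x)-\hat G(x'))\|.\tag{6}$$

The map $G$ satisfies (5), even with $2s/25$ in place of $s/10$. By (6), distinct points of $N\cap B(p,s/25)$ have projections at least $r/4$ apart. Comparing volumes in $V_p$, and using $\log_2R\le20k$, we get

$$|N\cap B(p,s/25)|\le(1+8R/25)^{k+1}\le R^{2k}\le2^{\Lambda-2}.\tag{7}$$

Since $14\Lambda r\le s/25$, Lemma 2.3 applies. Fix the resulting clusters.

**Part 2: The random perturbation.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-3]$ and $1$ on $[-2,\infty)$. For a cluster $S$ with center $p$, define

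$$v_S(x):=\frac1\Lambda\ln\sum_{q\in S}e^{-\Lambda\|x-q\|^2/r^2},\qquad\omega_S:=\chi\circ v_S.$$

By (7), $0\le v_S(x)+\operatorname{dist}(x,S)^2/r^2\le1$. Hence $\omega_S=1$ on a neighborhood of $S_r$, and the support of $\omega_S$ lies in $S_{2r}\subset B(p,6\Lambda r)$. Supports in one layer are disjoint, so each point lies in at most $\Lambda^2$ supports.

On the support, $\|x-q\|\le11\Lambda r$ for all $q\in S$. There the $i$th derivative of each exponent has norm at most $C(\Lambda^2/r)^i$. Directional derivatives of the logarithm of a sum of exponentials are fixed polynomials in weighted averages of products of derivatives of the exponents. Thus

$$\|\nabla^i\omega_S\|\le C(\Lambda^2/r)^i,\qquad i=1,2,3.$$

Let $\alpha=\kappa r/(C_1k\Lambda^{10})$. Independently for each cluster, choose $b_S\in U_p$ and a linear map $M_S:V_p\to U_p$. In orthonormal bases, their entries are independent and uniform on $[-\alpha r,\alpha r]$ and $[-\alpha,\alpha]$, respectively. With $y=\Pi_p(x-p)$, set

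$$g_S(x):=\omega_S(x)(b_S+M_Sy).$$

In the gradient case, take $M_S$ symmetric as in Lemma 3.2, and set instead

$$g_S:=\nabla\bigl[\omega_S\,(b_S^\top y+\tfrac12y^\top M_Sy)\bigr].$$

In both cases $g_S=b_S+M_Sy$ near $S_r$. Let $g=\sum_Sg_S$ and $\tilde G=G+g$.

We have $\|b_S\|\le k\alpha r$ and $\|M_S\|\le2k\alpha$, and $\|y\|\le6\Lambda r$ on the support. The product rule gives $\|\nabla^ig\|\le Ck\Lambda^{10}\alpha r^{1-i}$ for $i=0,1,2$. Choosing $C_1\ge1$ large, we obtain

$$\|g\|\le\kappa r^2/2,\qquad\|\nabla g\|\le\kappa r/2,\qquad\|\nabla^2g\|\le\kappa.\tag{8}$$

These bounds hold for every outcome, and for every partial sum of the $g_S$. They prove assertion 1. The support of $g$ lies in $N_{2r}$, where $\sigma_n(\nabla G)<5r$. This proves assertion 2.

We define $C_2$ by requiring $P=s/\alpha$. In particular $P\ge R\Lambda^{10}$.

**Part 3: The probability of failure in one ball.** For $q\in N$, let $E_q$ be the event that, at some $x\in X\cap B(q,r)$,

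$$\|\tilde G(x)\|<t^2\quad\text{and}\quad\nabla\tilde G(x)\text{ has at least }j\text{ singular values less than }t.\tag{9}$$

Choose a cluster $S\ni q$, with center $p$. Condition on the variables of all other clusters, so that $\hat G:=\tilde G-g_S$ is fixed. Both $\hat G$ and $\tilde G$ satisfy (5), by (8). If $k_p<j$, then (5) rules out (9). We therefore assume $k_p\ge j$.

On $B(q,r)$ we have $\Pi'_p\tilde G=\Pi'_p\hat G$. Any $x$ as in (9) thus lies in the fixed set

$$Y:=\{x\in X\cap B(q,r):\ \|\Pi'_p\hat G(x)\|<t^2\}.$$

Let $Y_0$ be a maximal subset of $Y$ whose projections under $\Pi_p$ are at least $t$ apart. Then $|Y_0|\le(3r/t)^{k_p+d}$. By (6), each point of $Y$ is within $3t$ of $Y_0$.

On $B(q,r)$, the map $\nabla\tilde G$ is 3-Lipschitz and $\|(I-\Pi'_p)\nabla\tilde G\|\le2s$. Consequently, $E_q$ implies that some $x^0\in Y_0$ satisfies both of the following:

- (a) $\|(I-\Pi'_p)\tilde G(x^0)\|\le7st$;
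- (b) $\nabla\tilde G(x^0)$ has at least $j$ singular values less than $10t$.

Fix $x^0$. Given $M_S$, condition (a) confines $b_S$ to a ball of radius $7st$. Its conditional probability is at most $(7st/(\alpha r))^{k_p}$.

Condition (b) depends only on $M_S$. Splitting rows as $U_p^\perp\oplus U_p$ and columns as $V_p^\perp\oplus V_p$, write

$$\nabla\tilde G(x^0)=\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}+M_S\end{pmatrix}.$$

The four blocks $J_{il}$ are fixed. By (5), $\sigma_{\min}(J_{11})\ge0.9s$ and $\|J_{12}\|,\|J_{21}\|\le s/10$. Define

$$A:=J_{22}-J_{21}J_{11}^{-1}J_{12}+M_S,$$

omitting the middle term if $k_p=n$. In the gradient case $A$ is symmetric.

If (b) holds, there is a $j$-dimensional space of row vectors $(w_1,w_2)$ whose unit vectors satisfy $(w_1,w_2)\nabla\tilde G(x^0)=(e_1,e_2)$ with $\|e_1\|,\|e_2\|\le10t$. The first block gives $\|w_1\|\le(10t+s/10)/(0.9s)\le1/2$. Hence $\|w_2\|\ge1/2$, and

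$$\|w_2A\|=\|e_2-e_1J_{11}^{-1}J_{12}\|\le20t\le40t\|w_2\|.$$

The vectors $w_2$ span a space of dimension $j$, so $A$ has $j$ singular values at most $40t$.

Put $\theta=80kt/\alpha=80kP^{-9}\le1$. In both cases of Lemma 3.2, $\nu\ge k/2+d$. Thus (b) has probability at most $8^k\theta^{k/2+d}$. Summing over $Y_0$ and removing the conditioning, we find

$$\Pr(E_q)\le\Bigl(\frac{3r}t\Bigr)^{k_p+d}\Bigl(\frac{7st}{\alpha r}\Bigr)^{k_p}8^k\theta^{k/2+d}=(21P)^{k_p}\Bigl(\frac{240kr}\alpha\Bigr)^d8^k\theta^{k/2}\le\bigl(168P^2\sqrt\theta\bigr)^k.$$

**Part 4: Avoiding all failures.** The event $E_q$ depends only on clusters whose supports meet $B(q,r)$. If $E_q$ and $E_{q'}$ share such a cluster, then $\|q-q'\|\le14\Lambda r$. By (7), we may take $D=P^{2k}$ in Proposition 2.2. Since $P\ge R\Lambda^{10}$,

$$eD\Pr(E_q)\le e\bigl(168\sqrt{80k/P}\bigr)^k\le1.$$

So there is an outcome in which no $E_q$ occurs. For this outcome, (9) fails at every point of $Z$. At a point of $X\setminus Z$, (8) gives $\|\tilde G\|\ge r^2/2$ or $\sigma_n(\nabla\tilde G)\ge r/2$, so (9) fails there too. This proves assertion 3. □

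### 3.3 Proof of Theorem 3.1

Dividing by $L$, we may assume $L=1$. Start with $G_0=G$, $k_0=n$ and $s_0=\epsilon$. While $k_i\ge1$, apply Proposition 3.4 to $G_i$ with $\kappa_i=\kappa/(2k_i^2)$. This gives a $(k_{i+1},s_{i+1})$-regular map $G_{i+1}=G_i+g_i$, where

$$k_{i+1}=\lceil\sqrt{k_i}\,\rceil-1<\sqrt{k_i},\qquad s_{i+1}=s_i\Bigl(\frac{\kappa}{2C_2k_i^{25}}\Bigr)^{10}.$$

The positive $k_i$ are distinct integers, so $\sum_i\kappa_i\le\kappa$. Hence every $\nabla G_i$ is 2-Lipschitz on $X_\epsilon$, as the proposition requires.

Since $k_i\le n^{2^{-i}}$, the process reaches $k_i=0$ within $\ell$ steps, and the product of the positive $k_i$ is at most $n^2$. The final scale is therefore at least $\epsilon n^{-500}(\kappa/(2C_2))^{10\ell}$. This proves (4) for $g=\sum_ig_i$.

Because $s_{i+1}\le s_i/2$, we have $\sum_i\|g_i\|\le\kappa\epsilon^2/10$ and $\sum_i\|\nabla g_i\|\le\kappa\epsilon/10$. Assertion 1 follows. On the support of any $g_i$,

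$$\sigma_n(\nabla G)\le\sigma_n(\nabla G_i)+\epsilon/10<\epsilon.$$

There are finitely many supports and each is compact, so assertion 2 follows. In the gradient case every $g_i$ is a gradient. □

### 3.4 The Perturbation Must Depend on the Map

Probability-one methods draw their perturbation without looking at the map. The next result shows that no small perturbation chosen in this way can give the conclusion of Theorem 3.1, however many random parameters it has.

Let $\mathcal G$ be the set of $C^1$ maps $g$ from the unit ball of $\mathbb R^m$ to $\mathbb R^n$ with $\|g\|,\|\nabla g\|\le10^{-4}$ and with $\nabla g$ 1-Lipschitz. We give $\mathcal G$ the $C^1$ topology.

**Theorem 3.5** *Let $n\ge28$, and let $g$ have any Borel probability distribution on $\mathcal G$. There is a smooth map $G$, with $\|\nabla G\|,\|\nabla^2G\|\le C$, such that with probability at least $1-\exp(-2^{n/2-1})$ the map $G+g$ has a zero in the unit ball at which*

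$$\sigma_n(\nabla(G+g))\le C2^{-n/4}.$$

**Proof** By volume comparison, $B(0,1/2)$ contains $2^n$ points $p^i$ that are at least $1/4$ apart. Near $p^i$, write $x-p^i=(y,z)\in\mathbb R^{n-1}\times\mathbb R^{d+1}$ and set

$$G(x)=\omega(x-p^i)\,(y,\ \|z\|^2-c_i).$$

Here $\omega$ is a smooth radial cutoff that equals $1$ on $B(0,1/10)$ and vanishes outside $B(0,1/9)$. Set $G=0$ elsewhere. Take the $c_i$ independent and uniform on $[-1,1]$.

Fix $g$ and $i$. For $\|z\|\le1/20$, the contraction principle solves the first $n-1$ equations of $G+g=0$ for $y=y(z)$, with $\|y(z)\|\le10^{-4}$. The last equation becomes $f(z)=c_i$, where

$$f(z):=\|z\|^2+g_n\bigl(p^i+(y(z),z)\bigr).$$

Implicit differentiation shows that $\nabla f$ is $C$-Lipschitz. The minimum $f^*$ of $f$ satisfies $|f^*|\le10^{-4}$, while $f>2\cdot10^{-3}$ when $\|z\|=1/20$.

Let $\delta=2^{-n/2}\le10^{-4}$. With probability $\delta/2$ we have $f^*<c_i<f^*+\delta$. In that case some $z$ satisfies $f(z)=c_i$, and $\|z\|^2\le3\cdot10^{-4}$. A step of length $\sqrt\delta$ along $-\nabla f(z)$ stays in the domain and lowers $f$ by at most $\delta$. Hence $\|\nabla f(z)\|\le C\sqrt\delta$.

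At this zero, $\nabla(G+g)$ has norm at most $\|\nabla f(z)\|$ on the $(d+1)$-dimensional tangent space of the graph of $y(\cdot)$. So $\sigma_n(\nabla(G+g))\le C\sqrt\delta$.

For fixed $g$, the probability that this happens for no $i$ is at most $\exp(-2^n\delta/2)$. By Fubini's theorem, some choice of the $c_i$ has the stated property. □

Taking a uniform distribution shows that any list of fewer than $\exp(2^{n/2-1})$ members of $\mathcal G$ fails entirely for some $G$. For that same $G$, Theorem 3.1 with small constant $\epsilon$ and $\kappa$ supplies a member of $\mathcal G$ that gives a polynomial bound.

## 4 Application to Mixed Complementarity Problems

Let $\mathbb B$ be bounded, and write $\mathbb B^{(r)}=\prod_i[l_i-r,u_i+r]$. Assume that $F$ is $C^2$. Let $Q\ge1$ bound the diameter of $\mathbb B$, and also $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$ on $\mathbb B^{(2)}$. No monotonicity or regularity of solutions is assumed.

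**Theorem 4.1** *Let $\delta\in(0,1/4]$ and $\mu=\delta^2/(18n)$. For every $a\in\mathbb B$ there are $C^2$ maps $\tilde H$ and $\tilde\rho$, and numbers $h,\sigma>0$ with $1/h,1/\sigma\le\mathrm{poly}(n,Q,1/\delta)$, such that the following hold.*

1. *On $[0,1]\times\mathbb B^{(1)}$, both $\tilde H-H_\mu$ and $\tilde\rho-\rho_a$ are bounded by $\delta$, as are their Jacobians.*
2. *At every zero of $\tilde\rho$ in $[0,1]\times\mathbb B^{(1)}$, $\sigma_n(\nabla\tilde\rho)\ge\sigma$. At every zero of $\tilde H$, $\sigma_n(\nabla\tilde H)\ge\sigma$.*
3. *The zero curve of $\tilde\rho$ from $(0,a)$ has finite length $T$ and ends at a zero of $\tilde H$ at $\lambda=1$.*
4. *The algorithm of Figure 1, applied to $\tilde\rho$ with step $h$, stops within $2T/h$ iterations. It returns a point $x$ with $\|H(x)\|\le2\delta$, from which Newton's method for $\tilde H$ converges quadratically.*

**Proof** The gradient of $\phi_\mu$ has norm at most $3$, and its Hessian has norm at most $(2\mu)^{-1/2}$. So some $L\ge1$, polynomial in $n$, $Q$ and $1/\delta$, bounds the diameter of $\mathbb B^{(1)}$, as well as $\|\nabla H_\mu\|$ and the Lipschitz constant of $\nabla H_\mu$ on $\mathbb B^{(2)}$. We apply Theorem 3.1 twice, with $\kappa=1$.

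First apply it to $H_\mu$ on $\mathbb B^{(1)}$, with $\epsilon_1=\delta/(2L)$. This gives $\tilde H=H_\mu+g_1$ and $\eta_1\le\epsilon_1$, with $\|g_1\|\le\delta/16$ and $\|\nabla g_1\|\le\delta/2$. By (2), $\|\tilde H\|\ge1/4$ outside $\mathbb B^{(1)}$. Hence, for every $x\in\mathbb R^n$,

$$\|\tilde H(x)\|<L\eta_1^2\quad\Longrightarrow\quad x\in\mathbb B^{(1)}\ \text{ and }\ \sigma_n(\nabla\tilde H(x))\ge L\eta_1.\tag{10}$$

Next let $G(\lambda,x)=\lambda\tilde H(x)+(1-\lambda)(x-a)$. Its Jacobian is $10L$-Lipschitz on $[-1,2]\times\mathbb B^{(2)}$. Apply the theorem on $X=[0,1]\times\mathbb B^{(1)}$, with $\epsilon_2=\eta_1^2/1000$. This gives $\tilde\rho=G+g_2$ and $\eta_2\le\epsilon_2$, with $\|g_2\|\le10L\epsilon_2^2$ and $\|\nabla g_2\|\le10L\epsilon_2$.

Put $\sigma=L\eta_2$ and $h=c_0\eta_2/2$. Their reciprocals are polynomially bounded. Assertion 1 follows from $\tilde\rho-\rho_a=\lambda g_1+g_2$, and assertion 2 follows from (4) and (10).

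To prove assertion 3, we examine the boundary of $X$.

- If $x$ is on the boundary of $\mathbb B^{(1)}$, then (2) gives $\|\rho_a(\lambda,x)\|\ge1/2$. So $\tilde\rho(\lambda,x)\ne0$.
- At $\lambda=0$ we have $\sigma_n(\nabla G)\ge1\ge10L\epsilon_2$. So $g_2$ vanishes nearby, and the only zero is $(0,a)$.
- A zero $(1,x)$ satisfies $\|\tilde H(x)\|\le\|g_2\|<L\eta_1^2$. By (10), $\sigma_n(\nabla G(1,x))\ge L\eta_1\ge10L\epsilon_2$. So $g_2$ vanishes nearby, and $x$ is a nonsingular zero of $\tilde H$.

The zero set of $\tilde\rho$ in $X$ is therefore a compact one-dimensional manifold, whose boundary consists of its points with $\lambda\in\{0,1\}$. The component containing $(0,a)$ is an arc of finite length, and its other end has $\lambda=1$.

Lemma 2.1 applies with constants $20L$ and $\eta_2/2$, and gives the iteration bound. The last iterate is within $h/10$ of a zero $(\lambda',x')$ of $\tilde\rho$ with $1-3h\le\lambda'\le1$. Since $h\le\epsilon_2$,

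$$\|\tilde H(x')\|\le2(3hL+10L\epsilon_2^2)\le7L\epsilon_2.$$

Thus the returned point satisfies $\|\tilde H(x)\|\le8L\epsilon_2\le L\eta_1^2/8$. Quadratic convergence follows from (10) and the remark after Theorem 3.1. Finally, (1) gives $\|H(x)\|\le\delta+\|g_1(x)\|+\|\tilde H(x)\|\le2\delta$. □

The hybrid algorithm of [5] calls the homotopy method at a point $\tilde x$ where Newton's method has stalled, and needs a point with $\|H(x)\|\le\beta\|H(\tilde x)\|$, where $0<\beta<1$. If the homotopy of Theorem 4.1 is used, with $\delta=\min\{1/4,\beta\|H(\tilde x)\|/2\}$, that call cannot fail in exact arithmetic.

## 5 Conclusions

Exponential ill-conditioning is never forced on a smooth square system or on a homotopy. A perturbation that is small in $C^1$, and that adds only a fixed fraction to the Lipschitz constant of the Jacobian, makes the entire zero set in a compact region polynomially conditioned. It leaves the map unchanged wherever the map was already well conditioned. Small perturbations chosen independently of the map cannot do this in general.

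Several questions remain. Our construction may use exponentially many local pieces, and we do not know whether a perturbation with the same properties can be evaluated at a point in polynomial time. Theorem 4.1 bounds the number of steps per unit of arc length, but not the length itself. The best power of $n$ in Theorem 3.1 is unknown, and our proof does not cover maps from $\mathbb R^m$ to $\mathbb R^n$ with $m\ge n+2$.
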